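\documentclass{autart}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}
\begin{frontmatter}

\title{Online finite horizon model reduction of linear time-varying systems: the price of a single forward sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how accurately a continuous-time linear time-varying (LTV) system can be reduced while it runs. An online scheme is told the observability Gramian at the initial time and then sees the system matrices only as time passes. Its squared finite horizon $H_2$ error is compared with that of the best model of order $r$ chosen in hindsight. Up to an additive sampling error that can be made arbitrarily small, the best worst-case factor for deterministic schemes of order $k\ge r$ is exactly $(k+1)/(k+1-r)$, which is $r+1$ at equal order. Randomization can overcome this barrier. For any system fixed in advance, a randomized scheme of order $r$ with $N$ sampling instants achieves the factor $O(\log^2(2r)\log^2(2N))$ in expectation, up to the same sampling error. No randomized scheme of order $r$ achieves a factor below $1+\frac12+\dots+\frac1{r+1}$.
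\end{abstract}
\end{frontmatter}

\section{Introduction}

The matrices of a linear time-varying (LTV) model often depend on a trajectory, a load or a switching signal that is not known beforehand. A reduced-order model (ROM) that runs alongside such a system must decide at each instant which part of the past input to remember. What it drops cannot be recovered.

Two finite horizon reduction methods differ sharply in this respect. Finite horizon balanced truncation (FH BT) \cite{verriest,sandberg} builds its projection at time $t$ from the two Gramians at time $t$. These are determined by the past of the system together with one matrix, the observability Gramian at the initial time. The two-sided iteration (FH TSIA) of Das, Krishnaswamy and Majhi \cite{das} starts from FH BT and aims at the optimality conditions for a finite horizon $H_2$ error norm; see \cite{melchior} for discrete time. It solves equations involving the ROM backwards from the final time, so it needs the whole future. This raises a question. How much accuracy is lost by \emph{every} method that uses only the information available to FH BT? We call such methods online.

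We know of no earlier comparison of an online ROM with the optimal one. The closest results come from other areas. Frequent Directions \cite{ghashami} approximates the dominant subspace of a matrix in one pass. Our deterministic scheme uses its shrinkage step, and the constant $(k+1)/(k+1-r)$ appears there as an upper bound for that static problem. In \cite{woodruff}, the number of changes of an online low-rank approximation is controlled. In \cite{amsel}, a logarithmic factor is obtained offline for hierarchically semiseparable matrices. In paging, where stored items cannot be mixed, deterministic algorithms lose a factor linear in the memory size \cite{sleator} and randomized ones a logarithmic factor \cite{fiat,bansal}. A ROM stores arbitrary linear combinations, whose covariances do not commute, so the paging algorithms do not apply to it.

Let $J_r^*$ be the infimum of the squared error over all models of order $r$. We prove the following. Both upper bounds hold up to an additive sampling error that vanishes as the number $N$ of sampling instants grows.
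\begin{itemize}
\item A deterministic online scheme of order $k\ge r$ has squared error at most $\frac{k+1}{k+1-r}J_r^*$, and no smaller factor is possible (Theorems \ref{thm:det} and \ref{thm:detlow}).
\item A randomized online scheme, whose order is $r$ for every outcome, has expected squared error $O(\log^2(2r)\log^2(2N))J_r^*$ (Theorem \ref{thm:rand}).
\item Every randomized online scheme of order $r$ loses a factor of order at least $\log r$ (Theorem \ref{thm:randlow}).
\end{itemize}
The second result is the main one. Its key step is to run several shrinkage recursions with common thresholds and to realize their \emph{differences}, which are indefinite matrices, as ROMs.

Section \ref{sec:pre} defines the problem. Section \ref{sec:main} constructs the two schemes. Section \ref{sec:ex} proves the lower bounds through two families of examples, and Section \ref{sec:con} states what remains open.

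\noindent\textit{\underline{Notations}: For a symmetric matrix $M$, $M_+$ is its positive part and $n_+(M)$ is its number of positive eigenvalues. The semidefinite order is $\preceq$ and the pseudoinverse is $M^\dagger$. Projections are orthogonal. The $L_2$ norm of a matrix function uses the Frobenius norm. We write $\mathsf H_r=1+\frac12+\dots+\frac1r$, and $C_0,C_1$ are absolute constants.}

\section{Preliminaries}\label{sec:pre}

\subsection{The finite horizon $H_2$ error norm}

Let $\Sigma$ be the real system
\[
\dot x=A(t)x+B(t)u,\qquad y=C(t)x,\qquad x(t_0)=0,
\]
of order $n$, with continuous matrices on $[t_0,t_f]$ and state transition matrix $\phi$. Its impulse response is $h(t,\tau)=c(t)b(\tau)$ for $\tau\le t$, where $c(t)=C(t)\phi(t,t_0)$ and $b(\tau)=\phi(t_0,\tau)B(\tau)$. A ROM $\Sigma_k$ is a system of the same kind of order $k\ge1$, with impulse response $h_k(t,\tau)=c_k(t)b_k(\tau)$. Following \cite{das}, put
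\[
J(\Sigma_k)=\int_{t_0}^{t_f}\!\int_{t_0}^{t}\|h(t,\tau)-h_k(t,\tau)\|_F^2\,d\tau\,dt,
\qquad J_r^*=\inf_{\Sigma_r}J(\Sigma_r).
\]
In the coordinates $\phi(t_0,t)x$, the Gramians of $\Sigma$ are
\[
P(t)=\int_{t_0}^tbb^T,\qquad Q(t)=\int_t^{t_f}c^Tc=Q(t_0)-\int_{t_0}^tc^Tc .
\]

\subsection{Online schemes}

\begin{defn}
A deterministic online scheme of order $k$ assigns a ROM $\Sigma_k$ to each $\Sigma$ so that, for every $t$, the matrices of $\Sigma_k$ on $[t_0,t]$ depend only on the horizon, on $Q(t_0)$, and on $A,B,C$ restricted to $[t_0,t]$. A randomized scheme may also use a random seed, on which $\Sigma$ does not depend. The mean over the seed is denoted by $\mathbb E$.
\end{defn}

Only the state of the ROM is limited in size. The scheme may do any computation with the system matrices, but it does not see the input signal. Without $Q(t_0)$, no finite factor is possible (Remark \ref{rem:Q}).

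\section{Online model order reduction for continuous-time LTV systems}\label{sec:main}

\subsection{A sampled problem}

Let $\delta=(t_f-t_0)/N$, $s_i=t_0+(i-1)\delta$ and $\mathcal I_i=[s_i,s_{i+1})$. Let $\bar b_1=0$, and let $\bar b_i$ be the mean of $b$ over $\mathcal I_{i-1}$ for $i\ge2$. Let $\bar b$ equal $\bar b_i$ on $\mathcal I_i$. The sampling error is
\[
\varepsilon_N=\|Q(t_0)^{1/2}(b-\bar b)\|_{L_2}+\frac{3\sqrt{t_f-t_0}}{N}\,\|b\|_{L_2}\max_t\|c(t)\|_2 .
\]
It tends to zero, and it is $O(N^{-1/2})$ if $B$ is Lipschitz.

Put $R_i=Q(s_i)^{1/2}$, $T_1=0$, and
\[
T_{i+1}=R_{i+1}R_i^\dagger,\quad \beta_i=\sqrt\delta R_i\bar b_i,\quad
\Delta_i=\beta_i\beta_i^T,\quad W_i=I-T_{i+1}^TT_{i+1}
\]
for $1\le i\le N$. Since $Q$ decreases to zero, we have $W_i\succeq0$, $T_{i+1}R_i=R_{i+1}$ and $T_{N+1}=0$. The matrices $T_i$ and $\beta_i$ are known at time $s_i$.

For bookkeeping, let $u_1,\dots,u_N$ be independent standard Gaussian vectors; $\Cov$ always refers to them. Define
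\begin{equation}\label{eq:xi}
\xi_i=T_i\xi_{i-1}+\beta_iu_i,\qquad \xi_0=0,\qquad P_i=\Cov(\xi_i).
\end{equation}
Thus $\xi_i=\sqrt\delta R_i\sum_{l\le i}\bar b_lu_l$. An \emph{encoder} is a recursion
\[
x_i=F_ix_{i-1}+G_iu_i\in\mathbb R^{\nu_i},\qquad \nu_0=0,
\]
in which $[F_i\ G_i]$ has orthonormal rows, so that $\Cov(x_i)=I$. It is online if $F_i,G_i$ depend on the system only through $T_l,\beta_l$ with $l\le i$. With $X_i=\Cov(\xi_i,x_i)$, the best estimate of $\xi_i$ from $x_i$ is $X_ix_i$, and $\Cov(\xi_i\mid x_i)=P_i-X_iX_i^T$. The error of the encoder is
\[
e(x)=\sum_{i=1}^N\Tr\big(W_i\Cov(\xi_i\mid x_i)\big).
\]
Since $x_i$ is a function of $(x_{i-1},u_i)$,
\begin{equation}\label{eq:mono}
\Cov(\xi_i\mid x_i)\succeq\Cov(\xi_i\mid x_{i-1},u_i)=T_i\Cov(\xi_{i-1}\mid x_{i-1})T_i^T .
\end{equation}

\begin{lem}\label{lem:cont}
An online encoder with all $\nu_i\le k$ yields an online scheme of order $k$ with $J(\Sigma_k)^{1/2}\le e(x)^{1/2}+\varepsilon_N$.
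\end{lem}
\begin{pf}
Pad each $x_i$ with zeros to length $k$. For $t\in\mathcal I_i$, $\tau\in\mathcal I_l$ and $l\le i$, set
\[
g(t,\tau)=\delta^{-1/2}c(t)R_i^\dagger X_iF_i\cdots F_{l+1}G_l .
\]
We have $c(t)=c(t)R_i^\dagger R_i$ for $t\ge s_i$. Hence $c(t)\bar b_l-g(t,\tau)$ is $\delta^{-1/2}c(t)R_i^\dagger$ times the coefficient of $u_l$ in $\xi_i-X_ix_i$. Also $\int_{\mathcal I_i}R_i^\dagger c^TcR_i^\dagger\preceq W_i$. Therefore, on the triangle $\tau\le t$,
\[
\|h-g\|_{L_2}\le e(x)^{1/2}+\|Q(t_0)^{1/2}(b-\bar b)\|_{L_2}.
\]

It remains to approximate $g$ using continuous matrices. Let $\eta=N^{-4}$. By changing the sign of one coordinate of $x_i$, in order of increasing $i$, assume $\det F_i\ge0$. Choose a contraction $F_i'$ with $\det F_i'>0$ and $\|F_i'-F_i\|_2\le\eta$. Fix a continuous $\chi$ with values in $[0,1]$ that vanishes near every $s_i$ and equals $1$ outside a fraction $\eta$ of each $\mathcal I_i$.

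The matrices with positive determinant form a connected group. So there is a continuous $A_k$ on $\mathcal I_i$ with transition matrix $F_i'$, supported inside an initial piece on which $\chi=0$. On $\mathcal I_i$ put $B_k=\chi\delta^{-1/2}G_i$ and $C_k=\chi cR_i^\dagger X_i$. This construction is online, and $h_k(t,\tau)=\chi(t)\chi(\tau)g'(t,\tau)$, where $g'$ is $g$ with $F'$ in place of $F$.

From $X_iX_i^T\preceq P_i$ we get $\|R_i^\dagger X_i\|_F\le\|b\|_{L_2}$. With $\mu=\delta^{-1/2}\|b\|_{L_2}\max\|c\|_2$, this gives $\|g'\|_F\le\mu$ and $\|g-g'\|_F\le N\eta\mu$ pointwise. Thus $\|g-h_k\|_{L_2}\le\mu(t_f-t_0)(N\eta+\sqrt{2\eta})$, which is at most the second term of $\varepsilon_N$.
\end{pf}

The next lemma builds encoders from matrices that may be indefinite. Reading the order from an inertia is familiar from Hankel norm approximation \cite{dewilde}. Both this lemma and \eqref{eq:mono} hold for any recursion of the form \eqref{eq:xi}, also one of varying dimension.

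\begin{lem}\label{lem:real}
Let an encoder be given up to step $i_0\ge0$. Let symmetric matrices $Y_i$ satisfy $Y_{i_0}\preceq X_{i_0}X_{i_0}^T$ and $Y_i\preceq T_iY_{i-1}T_i^T+\Delta_i$ for $i>i_0$. Then the encoder can be continued so that
\[
\nu_i=n_+(Y_i),\qquad \Cov(\xi_i\mid x_i)\preceq P_i-Y_i\qquad(i>i_0).
\]
Step $i$ uses only $X_{i-1}$, $T_i$, $\beta_i$ and $Y_i$.
\end{lem}
\begin{pf}
Suppose $Y_{i-1}\preceq X_{i-1}X_{i-1}^T$, and put $M=[T_iX_{i-1}\ \ \beta_i]$. For $\eta>0$, the matrix $D=MM^T-Y_i+\eta I$ is positive definite. Let $\Gamma_\eta$ be the spectral projection of $M^TD^{-1}M$ for the eigenvalues above $1$. Its rank is $n_+(MM^T-D)$, which equals $n_+(Y_i)$ for small $\eta$. Moreover $M(I-\Gamma_\eta)M^T\preceq D$, that is, $M\Gamma_\eta M^T\succeq Y_i-\eta I$.

Being bounded and semialgebraic in $\eta$, $\Gamma_\eta$ has a limit $\Gamma$ as $\eta\downarrow0$. Take an orthonormal basis of $\Ran\Gamma$ as the rows of $[F_i\ G_i]$. Then $X_i=M[F_i\ G_i]^T$, so $X_iX_i^T=M\Gamma M^T\succeq Y_i$.
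\end{pf}

\begin{cor}\label{cor:real}
Let $Z_0=0$ and $Z_i=T_iZ_{i-1}T_i^T+\Delta_i-K_i$ with $K_i$ symmetric. Let $D_i$ be computed online, with $D_i\succeq0$ and $D_i\succeq K_i$. Then there is an online encoder with $\nu_i\le n_+(Z_i)$ and $e(x)\le\sum_i\Tr D_i$.
\end{cor}
\begin{pf}
Let $Y_0=0$ and $Y_i=T_iY_{i-1}T_i^T+\Delta_i-D_i$. Then $Y_i\preceq Z_i$, and Lemma \ref{lem:real} applies. The matrices $E_i=P_i-Y_i$ satisfy $E_i=T_iE_{i-1}T_i^T+D_i$. Telescoping gives
\begin{equation}\label{eq:tel}
\sum_i\Tr\big(W_i(P_i-Y_i)\big)=\sum_i\Tr D_i ,
\end{equation}
which bounds $e(x)$.
\end{pf}

\subsection{Comparison with an arbitrary reduced-order model}

The \emph{shrinkage sequence} with gain $a\ge0$ and thresholds $\lambda_i\ge0$ is
\[
Y_0=0,\qquad Y_i^-=T_iY_{i-1}T_i^T+a\Delta_i,\qquad Y_i=(Y_i^--\lambda_iI)_+ .
\]
For $\lambda\ge0$, let $\Pi(i,\lambda)$ be the spectral projection of $Y_i^-$ for the eigenvalues above $\lambda$, and let $q(i,\lambda)$ be its rank. Then $Y_i$ has rank $q(i,\lambda_i)$, and
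\begin{equation}\label{eq:shrink}
Y_i=Y_i^--\int_0^{\lambda_i}\Pi(i,\lambda)\,d\lambda .
\end{equation}
For a function $f(i,\lambda)$, write $\langle f\rangle=\sum_i\int_0^{\lambda_i}f(i,\lambda)\,d\lambda$.

The next lemma shows that, on average, $\Ran\Pi$ lies close to the free responses of any accurate ROM. Two shrinkage sequences of rank near $r$ are therefore close to each other.

\begin{lem}\label{lem:comp}
Fix a ROM $\Sigma_r$ and let $J=J(\Sigma_r)$. To every shrinkage sequence one can attach a function $\alpha(i,\lambda)\ge0$ such that
\begin{equation}\label{eq:alpha}
\langle\alpha\rangle\le aJ,\qquad q-r\le\alpha .
\end{equation}
For any second sequence, marked by primes, and any $0<\gamma\le1$,
\begin{equation}\label{eq:diff}
\Tr\big(\Pi-(1+\gamma)^2\Pi'\big)_+\le2(r-q')_++(2\alpha+4\alpha')/\gamma .
\end{equation}
\end{lem}
\begin{pf}
Let $O_iv=c(\cdot)R_i^\dagger v\in L_2[s_i,t_f]$. This map is isometric on $\Ran R_i$, and $O_iT_iv$ is the restriction of $O_{i-1}v$. Let $\Theta_i$ be the projection onto the span of the columns of $c_r$ in $L_2[s_i,t_f]$, and put $\Omega_i=O_i^*(I-\Theta_i)O_i$. Restriction does not increase the distance to this span, so $T_i^T\Omega_iT_i\preceq\Omega_{i-1}$. We have $\Delta_1=0$, and for $i\ge2$ Jensen's inequality gives
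\[
\Tr(\Omega_i\Delta_i)\le\int_{\mathcal I_{i-1}}\int_{s_i}^{t_f}\|h(t,\tau)-h_r(t,\tau)\|_F^2\,dt\,d\tau .
\]
Hence $\sum_i\Tr(\Omega_i\Delta_i)\le J$. Set $\alpha=\Tr(\Omega_i\Pi)$. By \eqref{eq:shrink},
\[
\Tr(\Omega_iY_i)+\int_0^{\lambda_i}\alpha\,d\lambda\le\Tr(\Omega_{i-1}Y_{i-1})+a\Tr(\Omega_i\Delta_i),
\]
where the first term on the right is zero for $i=1$. Summing over $i$ gives $\langle\alpha\rangle\le aJ$.

The ranges of $\Pi$ and $\Pi'$ lie in $\Ran R_i$. Through $O_i$, regard them as projections in $L_2[s_i,t_f]$. Write $\Theta=\Theta_i$ and $\Theta^\perp=I-\Theta$. Then $\alpha=\Tr(\Pi\Theta^\perp)\ge q-r$.

For every $z$ we have $\|\Pi z\|^2\le(1+\gamma)\|\Theta z\|^2+(1+\gamma^{-1})\|\Pi\Theta^\perp z\|^2$. Thus
\begin{equation}\label{eq:proj}
\Pi-(1+\gamma)\Theta\preceq(1+\gamma^{-1})\Theta^\perp\Pi\Theta^\perp ,
\end{equation}
and the right side has trace at most $2\alpha/\gamma$.

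Next write $\Theta=\Theta_a+\Theta_b$, where $\Theta_a$ projects onto $\Ran(\Theta\Pi')$ and has rank $s\le q'$. Since $\Theta_b\Pi'=0$, we have $\Tr(\Theta_a\Pi'^\perp)=s-q'+\alpha'\le\alpha'$. Inequality \eqref{eq:proj} holds for any pair of projections, so
\begin{equation}\label{eq:proj2}
\Theta-(1+\gamma)\Pi'\preceq\Theta_b+(1+\gamma^{-1})\Pi'^\perp\Theta_a\Pi'^\perp .
\end{equation}
The right side has trace at most
\[
r-s+(1+\gamma^{-1})(s-q'+\alpha')\le r-q'+2\alpha'/\gamma .
\]
Add $1+\gamma$ times \eqref{eq:proj2} to \eqref{eq:proj}. Since $M\preceq D$ and $D\succeq0$ imply $\Tr M_+\le\Tr D$, we obtain \eqref{eq:diff}.
\end{pf}

\subsection{A deterministic scheme}

\begin{algorithm}[h]
\caption{Deterministic online reduction}\label{alg:det}
\KwIn{$Q(t_0)$; order $k$; number of samples $N$; $A,B,C$ as time passes}
\For{$i=1,\dots,N$, at time $s_i$}{
1. Form $Y_i^-=T_iY_{i-1}T_i^T+\Delta_i$, with $Y_0=0$\;
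2. Let $\lambda_i$ be its $(k+1)$st largest eigenvalue ($0$ if $n\le k$), and set $Y_i=(Y_i^--\lambda_iI)_+$\;
3. Obtain $F_i,G_i,X_i$ from Lemma \ref{lem:real}\;
4. Obtain $A_k,B_k,C_k$ on $\mathcal I_i$ from Lemma \ref{lem:cont}\;
}
\end{algorithm}

\begin{thm}\label{thm:det}
For every $\Sigma$ and all $1\le r\le k$, Algorithm \ref{alg:det} satisfies
\[
J(\Sigma_k)^{1/2}\le\Big(\frac{k+1}{k+1-r}\,J_r^*\Big)^{1/2}+\varepsilon_N,
\qquad J_r^*\ge(k+1-r)\sum_i\lambda_i .
\]
\end{thm}
\begin{pf}
For $\lambda<\lambda_i$ we have $q\ge k+1$. By \eqref{eq:alpha}, $k+1-r\le\alpha$ and $q\le\frac{k+1}{k+1-r}\alpha$ there. Apply $\langle\cdot\rangle$ and take the infimum over $\Sigma_r$. The first inequality gives the lower bound on $J_r^*$. The second, with \eqref{eq:tel} and \eqref{eq:shrink}, gives
\begin{equation}\label{eq:det}
e(x)\le\sum_i\Tr\big(W_i(P_i-Y_i)\big)=\langle q\rangle\le\frac{k+1}{k+1-r}J_r^* .
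\end{equation}
Lemma \ref{lem:cont} completes the proof.
\end{pf}

\begin{rem}
The lower bound on $J_r^*$ has no sampling error. It can be used to bound how far any given ROM, such as one returned by FH TSIA, is from the global optimum.
\end{rem}

\subsection{A randomized scheme}

We first construct a family of encoders whose \emph{average} dimension is at most $r$. The geometric weights are suggested by fractional weighted paging \cite{bansal}.

\begin{prop}\label{prop:fam}
Let $0<\sigma\le1/2$. There are deterministic online encoders $x^1,\dots,x^L$ and positive weights $w_1,\dots,w_L$ with sum $1$ and $w_L\ge1-\sigma$ such that
\[
\sum_{j=1}^Lw_j\nu_i^j\le r\quad\text{for all }i,\qquad
\sigma e(x^L)+\sum_{j<L}w_je(x^j)\le C_1\log(2r)\,J_r^* .
\]
The weights depend only on $r$ and $\sigma$.
\end{prop}
\begin{pf}
Let $L\ge2$ be the least integer with $2^L\ge rL$, so that $L=O(\log 2r)$. Put $w_j=\sigma2^{j-L}$ for $j<L$, and let $w_L$ be the remainder. For $1\le j\le L$, put
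\[
\gamma_j=(L+1-j)^{-2},\qquad \kappa_j=(1+\gamma_j)^2,\qquad a_j=1+\kappa_ja_{j-1},\qquad a_0=0 .
\]
Since $\prod_j\kappa_j\le\exp(\pi^2/3)<27$, we have $a_j\le a_L\le27L$.

Run shrinkage sequences $Y^0,\dots,Y^L$ with gains $a_0,\dots,a_L$ and the \emph{common} thresholds
\[
\lambda_i=\min\Big\{\lambda\ge0:\ \sum_{j=1}^Lw_jq^j(i,\lambda)\le r\Big\}.
\]
The minimum exists because each $q^j$ is right-continuous in $\lambda$ and eventually zero. By the choice of the gains, $Z^j=Y^j-\kappa_jY^{j-1}$ satisfies
\[
Z_i^j=T_iZ_{i-1}^jT_i^T+\Delta_i-\int_0^{\lambda_i}(\Pi^j-\kappa_j\Pi^{j-1})\,d\lambda .
\]
Also $n_+(Z_i^j)\le q^j(i,\lambda_i)$. Apply Corollary \ref{cor:real} with $D_i=\int_0^{\lambda_i}(\Pi^j-\kappa_j\Pi^{j-1})_+d\lambda$. This gives encoders $x^j$ that obey the dimension bound.

Fix $\Sigma_r$, and put $U=a_LJ(\Sigma_r)$ and $d_j=\langle(r-q^j)_+\rangle$. Lemma \ref{lem:comp} gives $\langle\alpha^j\rangle\le U$ and
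\begin{equation}\label{eq:ej}
e(x^j)\le2d_{j-1}+6U/\gamma_j .
\end{equation}
For $\lambda<\lambda_i$ we have $\sum_{j\ge1}w_j(q^j-r)>0$. This has two consequences. First,
\[
\sum_{j\ge1}w_j(r-q^j)_+\le\sum_{j\ge1}w_j(q^j-r)_+\le\sum_{j\ge1}w_j\alpha^j ,
\]
so $\sum_{j\ge1}w_jd_j\le U$. Second, some $q^j$ exceeds $r$, so $\sum_{j\ge1}\alpha^j\ge1$. Hence $d_0=r\langle1\rangle\le rLU$, and $w_1d_0\le U$ because $w_1\le2^{-L}$.

Now $w_{L-1}=\sigma/2$, $w_j=2w_{j-1}$ for $1<j<L$, and $\sum_{j<L}w_j/\gamma_j\le\sigma\sum_{s\ge1}2^{-s}(s+1)^2=11\sigma$. Therefore \eqref{eq:ej} yields
\[
\sigma e(x^L)\le(4+6\sigma)U,\qquad \sum_{j<L}w_je(x^j)\le(2+4+66\sigma)U .
\]
The sum is at most $46U$. Take the infimum over $\Sigma_r$.
\end{pf}

The encoder $x^L$ may have more than $r$ states. We remove the excess at random, in directions that the other encoders have already dropped.

\begin{thm}\label{thm:rand}
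For all $r,N\ge1$ there is a randomized online scheme of order $r$ such that, for every $\Sigma$,
\[
\big(\mathbb E\,J(\Sigma_r)\big)^{1/2}\le C_0\log(2r)\log(2N)\,(J_r^*)^{1/2}+\varepsilon_N .
\]
\end{thm}
\begin{pf}
Let $\ell=\lfloor\log_2N\rfloor+1$. Apply Proposition \ref{prop:fam} with
\[
\sigma^{-1}=100\,\ell\,\log\big(18N(r+1)\big),
\]
and put $U=C_1\log(2r)J_r^*$. Let $x_i,F_i,G_i,X_i,\nu_i$ refer to $x^L$. Then $\nu_i\le2r$ and $e(x)\le U/\sigma$. For a sequence $S$ of $\nu_i\times\nu_i$ matrices, write $\mathcal C(S)=\sum_i\Tr(W_iX_iS_iX_i^T)$.

\emph{Step 1: directions to remove.} Define $S_i=\sum_{j<L}w_j\Cov(x_i\mid x_i^j)$. Each conditional covariance lies between $0$ and $I$, and differs from $I$ by a matrix of rank at most $\nu_i^j$. Hence
\begin{equation}\label{eq:S}
0\preceq S_i\preceq\sigma I,\qquad \Tr S_i\ge\sum_{j\le L}w_j(\nu_i-\nu_i^j)\ge\nu_i-r .
\end{equation}
By \eqref{eq:mono}, applied to the recursion for $x_i$, we have $D_i:=S_i-F_iS_{i-1}F_i^T\succeq0$.

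One estimate of $X_ix_i$ from $x_i^j$ is $X_i^jx_i^j$. Its error is the difference of the errors with which the two encoders estimate $\xi_i$. Therefore
\begin{equation}\label{eq:CS}
\mathcal C(S)\le\sum_{j<L}w_j\big(2e(x)+2e(x^j)\big)\le2U .
\end{equation}

\emph{Step 2: sampling.} Let $\Phi_{i,l}=F_i\cdots F_{l+1}$. Consider the dyadic blocks $\mathcal D=\{(v-1)2^s+1,\dots,v2^s\}$, with integers $s\ge0$ and $v\ge1$. For $i\ge\max\mathcal D$, put
\[
V_i^{\mathcal D}=\sum_{l\in\mathcal D}\Phi_{i,l}D_l\Phi_{i,l}^T .
\]
At step $\max\mathcal D$, use the seed to draw $r$ independent centered Gaussian vectors with this covariance. Multiply them by $F_i$ at each later step. At step $i$ they are independent Gaussian vectors $z_i^{\mathcal D,1},\dots,z_i^{\mathcal D,r}$ with covariance $V_i^{\mathcal D}$. Set
\[
\hat S_i=2\ell\sum_{\mathcal D:\,\max\mathcal D\le i}\ \sum_{v=1}^r\frac1v\,z_i^{\mathcal D,v}(z_i^{\mathcal D,v})^T .
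\]
Then $\hat S_i\succeq F_i\hat S_{i-1}F_i^T$. We have $S_i=\sum_{l\le i}\Phi_{i,l}D_l\Phi_{i,l}^T$, and each $l$ lies in at most $\ell$ of the blocks. Hence $\mathbb E\,\hat S_i\preceq2\ell^2\mathsf H_rS_i$.

Apply Lemma \ref{lem:real} to the recursion for $x_i$, with $Y_i=I-\hat S_i$. Its hypothesis holds because $F_iF_i^T+G_iG_i^T=I$. We obtain an online encoder $\hat x$ of dimension $n_+(I-\hat S_i)$ with $\Cov(x_i\mid\hat x_i)\preceq\hat S_i$. Estimating $\xi_i$ by $X_i$ times the best estimate of $x_i$ shows that $e(\hat x)\le2e(x)+2\mathcal C(\hat S)$. With \eqref{eq:CS},
\begin{equation}\label{eq:hat}
\mathbb E\,e(\hat x)\le(2/\sigma+8\ell^2\mathsf H_r)\,U .
\end{equation}

\emph{Step 3: the dimension rarely exceeds $r$.} Fix $i$ with $d=\nu_i-r\ge1$, and note that $d\le r$. The set $\{1,\dots,i\}$ is a disjoint union of at most $\ell$ dyadic blocks. By \eqref{eq:S}, one of them has $\theta:=\Tr V_i^{\mathcal D}\ge d/\ell$ and $V_i^{\mathcal D}\preceq\sigma I$. This block does not depend on the seed.

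Let $z$ be a centered Gaussian vector with covariance $V$. By \cite[Lemma 1]{laurent}, for every $y>0$,
\[
\big|\|z\|^2-\Tr V\big|\le2\|V\|_F\sqrt y+2\|V\|_2\,y
\]
except with probability $2\exp(-y)$. For $V=V_i^{\mathcal D}$ we have $\|V\|_F^2\le\sigma\theta$. So with $y=\theta/(100\sigma)$, the right side is at most $\theta/4$.

Let $\Xi=[z_i^{\mathcal D,1}\cdots z_i^{\mathcal D,d}]$. The bound applies to $\Xi v$ for each unit vector $v\in\mathbb R^d$. The unit sphere has a $1/4$-net of at most $9^d$ points, and the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on such a net \cite[Lemmas 5.2 and 5.4]{vershynin}. Thus $\Xi^T\Xi\succeq(\theta/2)I$ except with probability at most
\[
2\cdot9^d\big(18N(r+1)\big)^{-d}\le\frac1{N(r+1)} .
\]
In that case $\hat S_i\succeq(2\ell/d)\Xi\Xi^T$ has at least $d$ eigenvalues that are at least $1$, so $n_+(I-\hat S_i)\le r$. Hence the probability that the dimension of $\hat x$ ever exceeds $r$ is at most $1/(r+1)$.

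\emph{Step 4: enforcing the order.} Use $\hat x$ as long as its dimension is at most $r$. Suppose that it would first exceed $r$ at step $i_0+1$. Let $Y_i^\circ$ be the sequence of Algorithm \ref{alg:det} with $k=r$. Put $E=\Cov(\xi_{i_0}\mid\hat x_{i_0})$ and $\Psi_i=T_i\cdots T_{i_0+1}$. Continue from $\hat x_{i_0}$ by Lemma \ref{lem:real}, applied to \eqref{eq:xi} with
\[
Y_i=Y_i^\circ-\Psi_iE\Psi_i^T\qquad(i\ge i_0).
\]
This is allowed because $Y_{i_0}^\circ\preceq P_{i_0}$. The dimension stays at most $r$. The error covariance at step $i>i_0$ is at most
\[
P_i-Y_i^\circ+\Psi_iE\Psi_i^T\preceq(P_i-Y_i^\circ)+\Cov(\xi_i\mid\hat x_i),
\]
by \eqref{eq:mono} for the unmodified encoder $\hat x$. By \eqref{eq:det}, the switch adds at most $(r+1)J_r^*$ to $e(\hat x)$. By Step 3, it adds at most $J_r^*$ in expectation.

With \eqref{eq:hat}, the final encoder has expected error $O(\log^2(2r)\log^2(2N))J_r^*$. Lemma \ref{lem:cont} and Minkowski's inequality finish the proof.
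\end{pf}

\section{Examples and lower bounds}\label{sec:ex}

Both examples are treated analytically. They have one input, one output, $A=0$ and $t_0=0$. Time is divided into unit slots. Fix a Lipschitz pulse $\psi$ supported in $[1/4,3/4]$ with $\int\psi^2=1$, and translate it to each slot. A slot \emph{writes} $v\in\mathbb R^n$ if $B=\psi v$ and $C=0$ on it. It \emph{reads} $v$ if $C=\psi v^T$ and $B=0$. The standard basis is $\mathbf e_1,\dots,\mathbf e_n$.

Given a ROM $\Sigma_k$, let $\mathcal R_t\subset L_2[0,t]$ be the span of the entries of $b_k$. Let $Z(t)$ be the Gram matrix of the projections of the entries of $b$ onto $\mathcal R_t$. Then $Z(t)\preceq P(t)$, and $Z(t)$ has rank at most $k$. We have $\mathcal R_t\subset\mathcal R_s\oplus L_2[s,t]$ for $s\le t$, and $h_k(t,\cdot)\in\mathcal R_t$. Consequently
\begin{equation}\label{eq:low}
Z(t)\preceq Z(s)+P(t)-P(s),\qquad J(\Sigma_k)\ge\int_0^{t_f}c\,(P-Z)\,c^T\,dt .
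\end{equation}
For an online scheme, $Z(t)$ is determined by the data up to time $t$ and the seed.

\subsection{\underline{Example 1:} deterministic schemes}

\begin{thm}\label{thm:detlow}
Let $1\le r\le k$ and $0<\rho<(k+1)/(k+1-r)$. There is a finite family of single-input single-output systems of order $k+1$ such that every deterministic online scheme of order $k$ has $J(\Sigma_k)\ge\rho J_r^*+1$ on one of them.
\end{thm}
\begin{pf}
Let $n=k+1$, and fix a finite $(1/K)$-net of the unit sphere of $\mathbb R^n$. A member of the family writes $K$ vectors $v_1,\dots,v_K$ from the net and then reads $\mathbf e_1,\dots,\mathbf e_n$. All members have $Q(0)=I$ and $\Tr P(K)=K$. Projecting the state onto $r$ leading eigenvectors of $P(K)$ shows that
\[
J_r^*\le K\,\frac{k+1-r}{k+1}.
\]

Given a scheme, choose the $v_i$ successively. The matrix $Z(i-1)$ is singular and is determined by $v_1,\dots,v_{i-1}$. Take $v_i$ within $1/K$ of a unit vector in its kernel. If $\Pi$ projects onto $\Ran Z(i-1)$, then $\|\Pi+v_iv_i^T\|_2\le1+\|\Pi v_i\|\le1+1/K$. By \eqref{eq:low} and induction, $\|Z(i)\|_2\le(1+1/K)^i<3$. Since $Z(t)\preceq Z(K)$ during the reads,
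\[
J(\Sigma_k)\ge\Tr\big(P(K)-Z(K)\big)\ge K-3k .
\]
The claim follows for large $K$.
\end{pf}

The family is finite, so no additive error that vanishes as $N\to\infty$ can absorb this gap. The factor in Theorem \ref{thm:det} is therefore the best possible.

\begin{rem}
Take $k=r$ and $K=6r$. Every member has $J_r^*\le6$, and every deterministic online scheme has $J(\Sigma_r)\ge3r$ on some member. The horizon is $7r+1$, and $b,c$ are bounded and Lipschitz with absolute constants. Thus $\varepsilon_N\le1$ on the whole family for some $N$ polynomial in $r$. The scheme of Theorem \ref{thm:rand} then has $\mathbb E\,J(\Sigma_r)=O(\log^4 2r)$ on every member.
\end{rem}

\subsection{\underline{Example 2:} randomized schemes}

This example adapts the random request sequence of \cite{fiat}. The additional point is that storing linear combinations does not help against it.

\begin{thm}\label{thm:randlow}
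Let $r\ge1$ and $0<\rho<\mathsf H_{r+1}$. There is a finite family of single-input single-output systems such that every randomized online scheme of order $r$ has $\mathbb E\,J(\Sigma_r)\ge\rho J_r^*+1$ on one of them.
\end{thm}
\begin{pf}
Let $n=r+1+K$. First write $\mathbf e_1,\dots,\mathbf e_{r+1}$ and attach them to $r+1$ labels. In round $i=1,\dots,K$, draw a label uniformly and independently. Read its vector, then write $\mathbf e_{r+1+i}$ and attach it to that label instead. At the end, read the $r+1$ attached vectors. Each basis vector is read once, so $Q(0)=I$ for every draw.

At the start $s$ of a round, $Z(s)\preceq P(s)\preceq I$, so $\Tr Z(s)\le r$. By \eqref{eq:low}, reading an attached vector $\mathbf e$ contributes at least $1-\mathbf e^TZ(s)\mathbf e$ to the error. The next label is independent of $Z(s)$, so the mean contribution is at least $1/(r+1)$. The mean of $J(\Sigma_r)$ over labels and seed is thus at least $K/(r+1)$.

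To bound $J_r^*$, continue the draws indefinitely and cut them into phases. A phase ends as soon as all labels have occurred in it. For each phase that has begun when round $K$ is over, give up the vector attached, at the start of that phase, to the label that ends it. Here a phase begins at the moment the previous one ends.

At any time, at most $r$ vectors have been written and are neither read nor given up. So $r$ scalar integrators can store all the vectors not given up, each integrator being cleared after its read. Strong damping between the pulses performs the clearing to any accuracy with continuous matrices. Each vector given up contributes $1$ to the squared error. Hence $J_r^*$ is at most one plus the number of phases completed in $K$ rounds.

The phase lengths are independent and identically distributed with mean $(r+1)\mathsf H_{r+1}$. By the elementary renewal theorem, the mean of $J_r^*$ is at most $(1+o(1))K/((r+1)\mathsf H_{r+1})$ as $K\to\infty$. For large $K$, the mean of $J(\Sigma_r)-\rho J_r^*$ is therefore at least $1$ for every scheme. Some sequence of labels then has the stated property.
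\end{pf}

\begin{rem}\label{rem:Q}
Suppose that $Q(t_0)$ is withheld. Write $\mathbf e_1,\dots,\mathbf e_{k+1}$ and read one of them at random. Then $J_1^*=0$, while by \eqref{eq:low} every scheme of order $k$ has mean squared error at least $1/(k+1)$. Some information about future outputs is thus needed for any finite factor.
\end{rem}

\section{Conclusion}\label{sec:con}

Knowing only the initial observability Gramian and the past, a deterministic scheme of order $r$ loses exactly the factor $r+1$ in the worst-case squared finite horizon $H_2$ error, up to sampling error. With $2r-1$ states the factor is $2$. At order $r$, randomization achieves $O(\log^2(2r)\log^2(2N))$ in expectation, and a factor of order $\log r$ is unavoidable.

The two randomized bounds do not match. The dependence on $N$ comes only from passing from an average order to a fixed one: with $\sigma=1/2$, Proposition \ref{prop:fam} gives the factor $O(\log 2r)$ when the order is $r$ on average. Whether the same factor is attainable at fixed order $r$ remains open.

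\end{document}
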